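# Sharp Smoothness and Dimension Thresholds for Covariate Adjustment in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal limit of the covariate-adjusted local linear estimator involves the covariates only through one adjusted outcome. Existing proofs nevertheless use two or three derivatives of every covariate's conditional mean. We determine how much is needed. Suppose that, on each side of the cutoff, the mean of the adjusted outcome has a bounded second derivative, the vector of covariate means has Hölder exponent $\alpha<2$, and the conditional covariance matrix has Hölder exponent $\eta$. Assume covariate balance and standard density, moment and invertibility conditions. Then some estimator attains the normal limit uniformly, at a bandwidth of order $n^{-1/5}$, if and only if $(2\alpha+1)(2\eta+1)>5$ and the number of covariates is $o(n^{1-(2-\alpha)/(5\eta)})$. For a fixed number of covariates, the minimax rate is that of a regression problem with smoothness $\min\{2,\alpha+\eta+2\alpha\eta\}$. Strictly below the smoothness threshold, every estimator misses the rate $n^{-2/5}$ at some fixed distribution. The results extend to local polynomials of any degree.

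**Keywords:** Regression discontinuity design, covariates, minimax lower bound, oracle property

## 1 Introduction

In a sharp regression discontinuity design (RDD), a unit is treated when its running variable $X_i$ passes a cutoff. The effect on an outcome $Y_i$ is the jump $\tau_Y$ of the regression function at that point (Hahn et al. 2001). Local linear regression estimates the jump at rate $n^{-2/5}$, which is optimal given two derivatives (Stone 1980). Armstrong and Kolesár (2018) develop optimal inference under such smoothness bounds.

Covariates $Z_i\in\mathbb R^p$ are commonly added to the regression to gain precision (Calonico et al. 2019). Kramer and Kreiß (2023) look for minimal assumptions under which the resulting estimator satisfies

$$\frac{\sqrt{nh}\,(\hat\tau_n-\tau_Y-B_h)}{S}\xrightarrow{d}\mathcal N(0,1).\tag{1}$$

Here $h$ is the bandwidth. To first order, $B_h$ and $S^2/(nh)$ are the bias and variance of an oracle that applies local linear regression to $\tilde Y_i=Y_i-Z_i^\top\tilde\gamma$, where $\tilde\gamma$ is the variance-minimizing coefficient. Thus (1) makes sense as soon as the conditional mean of $\tilde Y_i$ is smooth. This is also the function whose curvature is bounded in bias-aware inference with covariates (Kreiß and Rothe 2023).

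The known proofs need more. Calonico et al. (2019) and Kramer and Kreiß (2023) assume three derivatives of the conditional means of both $Y_i$ and $Z_i$. The weakest smoothness conditions we know are those of Ma et al. (2026), who require uniformly continuous second derivatives of these means and uniformly continuous second moments. All three papers keep $p$ fixed.

We find the exact limits of (1). Let the mean of $\tilde Y_i$ have a bounded second derivative on each side. Let the mean of $Z_i$ be continuous at the cutoff with Hölder exponent $\alpha<2$, and let the conditional covariances have exponent $\eta$. Under the regularity conditions of Section 3.1, and for $h\asymp n^{-1/5}$, an estimator satisfying (1) uniformly exists if and only if

$$(2\alpha+1)(2\eta+1)>5\qquad\text{and}\qquad p=o\big(n^{1-(2-\alpha)/(5\eta)}\big).$$

This has three consequences. First, with Lipschitz covariances, the three derivatives of the covariate means can be replaced by any Hölder exponent above $1/3$, and $1/3$ is sharp. Second, without any sparsity, the admissible number of covariates can exceed the number of observations inside the bandwidth. Third, the usual estimator does not reach the threshold, so we construct one that does.

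The product form has a simple source. The coefficient $\tilde\gamma$ can be learned only up to $n^{-\eta/(2\eta+1)}$. The covariate mean may rise by $\ell^\alpha$ over an interval of length $\ell$ next to the cutoff. The product of these two quantities cannot be told apart from a treatment effect when $\ell^{2\alpha+1}\le n^{-1/(2\eta+1)}$.

Many covariates in RDDs have been studied under sparsity by Kreiß and Rothe (2023) and Arai et al. (2021). Noack et al. (2021) use cross-fitting, allow a separate window for the first stage, and show that this stage may converge arbitrarily slowly. Their argument rests on twice differentiable covariate moments, and our lower bounds show that the insensitivity is lost for rougher ones. Thresholds for oracle behavior are also known for conditional average treatment effects (Kennedy et al. 2024), where two nuisance exponents enter through their sum. We know of no earlier lower bound for the problem studied here. Borrowed techniques are credited where they are used.

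Section 2 fixes the notation. Section 3 contains the assumptions, the two theorems with their proofs, and some consequences. The proofs rest on four propositions, which are established in Section 4. Two auxiliary lemmas are in the appendix.

## 2 Setup and Notation

We observe independent copies $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, with law $P$ on $\mathbb R\times[-1,1]\times\mathbb R^p$. The dimension $p=p_n\ge1$ may depend on $n$, and the cutoff is zero. Put $W_i=(Y_i,Z_i^\top)^\top$ and $\mathbf X=(X_1,\dots,X_n)$.

Following Kramer and Kreiß (2023), $\mu_A(x)$, $\sigma_A^2(x)$ and $\sigma^2_{AB}(x)$ denote conditional means, variances and covariances given $X_i=x$. Subscripts $\pm$ denote one-sided limits at zero. The target is $\tau_Y=\mu_{Y+}-\mu_{Y-}$. Vectors carry the Euclidean norm and matrices the operator norm.

Throughout we fix exponents $\beta\ge1$, $0<\alpha<\beta$ and $\eta>0$, and a constant $L\ge4$. The local linear case is $\beta=2$. The letters $c,C$ denote positive constants that do not depend on $n$, $p$ or $P$.

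**Definition 1 (Adjusted outcome).** Let $\Sigma=\sigma^2_{Z+}+\sigma^2_{Z-}$ and

$$\tilde\gamma=\Sigma^{-1}(\sigma^2_{ZY+}+\sigma^2_{ZY-}),\qquad \tilde Y_i=Y_i-Z_i^\top\tilde\gamma .$$

By construction, $\sigma^2_{Z\tilde Y+}+\sigma^2_{Z\tilde Y-}=0$.

**Definition 2 (One-sided Hölder classes).** For $s>0$ let $\underline s=\lceil s\rceil-1$. For a scalar, vector or matrix valued function $f$ with $\underline s$ derivatives on each side of zero, set

$$[f]_s=\sup\frac{\|f^{(\underline s)}(x)-f^{(\underline s)}(y)\|}{|x-y|^{s-\underline s}},$$

where $x\neq y$ lie on the same side. We write $f\in\mathcal H^s(L)$ if, on $[-1,1]$, we have $[f]_s\le L$ and $\|f^{(j)}\|\le L$ for $0\le j\le\underline s$.

We often use the following scaling fact. If $F$ and its derivatives are bounded on each half-line, then $[t^sF(\cdot/t)]_s=[F]_s$, and the derivatives of $t^sF(\cdot/t)$ of orders $0,\dots,\underline s$ tend to zero uniformly as $t\to0$.

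**Definition 3 (Oracle bias and variance).** Let $K$ be a bounded symmetric probability density on $[-1,1]$. For a variable $A$, fit a polynomial of degree $\underline\beta$ on each side by least squares with weights $K(X_i/h)$. Let $\hat\tau_h[A]$ be the right intercept minus the left intercept, and let $\bar\tau_h[A]$ be its population version. With $V(y)=(1,y,\dots,y^{\underline\beta})^\top$ and $\Gamma=\int_0^1KVV^\top$, put

$$w(y)=\mathbf e_1^\top\Gamma^{-1}V(y)K(y),\qquad \mathcal C_{\mathcal S}=\int_0^1w^2,$$

$$B_h=\bar\tau_h[\tilde Y]-\tau_Y,\qquad S^2=\frac{\mathcal C_{\mathcal S}}{f_X(0)}\big(\sigma^2_{\tilde Y+}+\sigma^2_{\tilde Y-}\big),$$

where $f_X$ is the density of $X_i$.

For $\beta=2$ and a fixed law whose $\mu''_{\tilde Y}$ has one-sided limits, a Taylor expansion gives $B_h=\frac{h^2}{2}(\mu''_{\tilde Y+}-\mu''_{\tilde Y-})\int_0^1y^2w(y)\,dy+o(h^2)$. Then (1) is the conclusion of Theorem 1 of Kramer and Kreiß (2023).

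## 3 Attainability of the Normal Limit

### 3.1 Assumptions

**Assumption 1 (Density).** The density $f_X$ is $L$-Lipschitz and satisfies $1/L\le f_X\le L$ on $[-1,1]$.

**Assumption 2 (Moments and invertibility).** We have $\mathbb E((u^\top W_i)^4\mid X_i=x)\le L$ for all $x$ and all unit vectors $u$. Moreover, $\Sigma\succeq I/L$ and $\sigma^2_{\tilde Y+}+\sigma^2_{\tilde Y-}\ge1/L$.

These are routine conditions, which we do not try to minimize. They imply $\|\tilde\gamma\|\le C$ and $c\le S\le C$ in every dimension.

**Assumption 3 (Adjusted outcome).** We have $\mu_{\tilde Y}\in\mathcal H^\beta(L)$.

This is the oracle's smoothness condition. The function $\mu_Y=\mu_{\tilde Y}+\tilde\gamma^\top\mu_Z$ may be as rough as $\mu_Z$.

**Assumption 4 (Covariates).** We have $\mu_{Z+}=\mu_{Z-}$, $\mu_Z\in\mathcal H^\alpha(L)$ and $\sigma_W^2\in\mathcal H^\eta(L)$.

The first requirement is covariate balance. The covariances may jump at the cutoff. We restrict covariances rather than raw second moments, since the latter would inherit the roughness of the means.

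Let $\mathcal P_p$ be the class of laws satisfying Assumptions 1 to 4.

### 3.2 Main Theorems

**Definition 4.** Let $h=h_0n^{-1/(2\beta+1)}$ for a fixed $h_0>0$. An estimator $\hat\tau_n$ has the *oracle limit* if (1) holds along every sequence $P_n\in\mathcal P_{p_n}$. It has *rate* $r_n$ if

$$\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_{p_n}}P(|\hat\tau_n-\tau_Y|\ge Rr_n)=0.$$

Estimators may depend on the constants that define the class. Set

$$s_*=\alpha+\eta+2\alpha\eta,\qquad p_n^*=n^{1-\frac{\beta-\alpha}{\eta(2\beta+1)}},$$

so that $2s_*+1=(2\alpha+1)(2\eta+1)$.

**Theorem 1.** *Let $\beta\ge1$, $0<\alpha<\beta$, $\eta>0$ and $L\ge4$, and let $(p_n)$ be arbitrary.*

*(a) An estimator with the oracle limit exists if and only if $s_*>\beta$ and $p_n=o(p_n^*)$.*

*(b) An estimator with rate $n^{-\beta/(2\beta+1)}$ exists if and only if $s_*\ge\beta$ and $p_n=O(p_n^*)$.*

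**Theorem 2.** *Let $\beta,\alpha,\eta,L$ be as in Theorem 1 and put $s=\min\{\beta,s_*\}$. There is $c>0$ for which the following statements hold.*

*(a) If $p_n=O(n^{2\eta/(2\eta+1)})$, some estimator has rate $n^{-s/(2s+1)}$. Conversely, for every estimator and all large $n$,*

$$\sup_{P\in\mathcal P_{p_n}}P\big(|\hat\tau_n-\tau_Y|\ge c\,n^{-s/(2s+1)}\big)\ge\tfrac14 .$$

*(b) Let $p$ be fixed. For every estimator there is a single law $P\in\mathcal P_p$ with*

$$\limsup_{n\to\infty}P\big(|\hat\tau_n-\tau_Y|\ge c\,n^{-s_*/(2s_*+1)}\big)\ge\tfrac14 .$$

*Under this law, $X_i$ is uniform, $W_i$ is conditionally Gaussian, and $\mu_{\tilde Y}(x)-\tau_Y\mathbb 1(x\ge0)$ is infinitely differentiable.*

The positive statements use the estimator $\hat\tau_{h,b}$ of Sections 4.1 and 4.2, which learns $\tilde\gamma$ at a second bandwidth $b$. The negative statements use the families of Sections 4.3 and 4.4.

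We need two standard facts about the Kullback–Leibler divergence KL.

* **(F1)** Suppose that two laws of the sample, possibly mixtures, have divergence at most $1/2$ and fixed values of $\tau_Y$ at least $2r$ apart. Then their probabilities of $|\hat\tau_n-\tau_Y|\ge r$ add up to at least $1/2$. This follows from Pinsker's inequality (Tsybakov 2009, Chapter 2).
* **(F2)** KL does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence (Posner 1975).

From now on, $\psi$ is a fixed smooth even function with $0\le\psi\le1$ that equals one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. We write $\psi_0(y)=\psi(y)\mathbb 1(y\ge0)$.

*Proof of Theorem 1.* Put

$$\delta=(nh)^{-1/2},\quad \epsilon_n=h^{\beta-\alpha},\quad b_*=\epsilon_n^{1/\eta},\quad \Delta_n=nb_*\min\{\epsilon_n^2,1/p_n\}.\tag{2}$$

Note that $\delta=d_0h^\beta$ with $d_0=h_0^{-\beta-1/2}$. We have $nb_*\asymp p_n^*$ and $nb_*\epsilon_n^2\asymp n^{(s_*-\beta)/(\eta(2\beta+1))}$. Hence the condition in (a) says that $\Delta_n\to\infty$, and the condition in (b) says that $\liminf\Delta_n>0$.

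*Sufficiency.* Apply Proposition 2 with $b=\kappa_nb_*$. Then $p_n/(nb)\le1/(\kappa_n\Delta_n)$. Since $nh^{2\alpha+1}\asymp\epsilon_n^{-2}$, the remainder satisfies

$$R_n^2\le C\Big(\kappa_n^{2\eta}+\frac1{\kappa_n\Delta_n}\Big).$$

For (a), take $\kappa_n=\Delta_n^{-1/2}$, which gives $R_n\to0$. For (b), take $\kappa_n$ equal to a large constant, which gives $R_n=O(1)$. In both cases $b\to0$, $nb\to\infty$, and the dimension condition of the proposition holds for large $n$.

*Necessity in (a).* Suppose that $\hat\tau_n$ has the oracle limit and that $\Delta_n\le\bar\Delta<\infty$ along a subsequence. Choose $\phi\in C_c^\infty(0,\infty)$ with $\int_0^1w\phi>0$, and let $Q_n(g,\nu)$ be the mixtures of Proposition 3.

Because (1) holds along every sequence of laws, its distribution functions converge uniformly over $\mathcal P_{p_n}$. By Slutsky's lemma, $\sqrt{nh}\,\hat\tau_n$ therefore converges under $Q_n(g,\nu)$ to $\mathcal N(\theta(g,\nu),4\mathcal C_{\mathcal S})$. Comparing with $Q_n(0,0)$ and using (F2) and (7), we obtain

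$$\frac{\theta(g,\nu)^2}{8\mathcal C_{\mathcal S}}\le\frac14\int g^2+C_\phi\bar\Delta\,\nu^2 .\tag{3}$$

Both sides are homogeneous of degree two in $(g,\nu)$, so (3) holds without the size restrictions on $g$ and $\nu\ge0$. Both sides are continuous in $g\in L^2$, so it extends to all $g\in L^2(\mathbb R)$.

Insert $g(y)=\operatorname{sign}(y)w(|y|)$. Then $\int g^2=2\mathcal C_{\mathcal S}$ and $\theta(g,\nu)=2\mathcal C_{\mathcal S}+\nu\int_0^1w\phi$. The terms of (3) that are free of $\nu$ cancel, and we get

$$\frac12\int_0^1w\phi\le C_\phi\bar\Delta\,\nu\qquad\text{for all }\nu>0 .$$

This is a contradiction.

*Necessity in (b).* Suppose that $\Delta_n\to0$ along a subsequence. For $R\ge1$ set

$$g(y)=R\,\psi_0(R^3y),\qquad\phi(y)=R\,\psi_0(R^{-2/\beta}y)-g(y).$$

Then $\phi\in C_c^\infty(0,\infty)$, $\int g^2\le1/R$ and $[g+\phi]_\beta=[\psi_0]_\beta/R$. For large $R$, Proposition 3 applies with $\nu=1$. Along the subsequence it gives

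$$\mathrm{KL}\big(Q_n(g,1),Q_n(0,0)\big)\le\frac1{4R}+o(1).$$

The two values of $\tau_Y$ are $R\delta$ and $0$, and both priors concentrate on $\mathcal P_{p_n}$. By (F1),

$$\limsup_n\sup_{P\in\mathcal P_{p_n}}P(|\hat\tau_n-\tau_Y|\ge R\delta/2)\ge\tfrac14.$$

Since $R$ is arbitrarily large, no estimator has rate $\delta\asymp n^{-\beta/(2\beta+1)}$. ∎

*Proof of Theorem 2.* Apply Proposition 2 with $h=n^{-1/(2s+1)}$ and $b=\kappa n^{-1/(2\eta+1)}$ for a large constant $\kappa$. From $2s+1\le(2\alpha+1)(2\eta+1)$ we get $nh^{2\alpha+1}\le n^{2\eta/(2\eta+1)}$, and thus $R_n=O(1)$. The error is $O_P((nh)^{-1/2}+h^\beta)=O_P(n^{-s/(2s+1)})$ along every sequence of laws.

Proposition 4 gives (b), as well as the lower bound in (a) when $s=s_*$. If $s=\beta$, put $h=n^{-1/(2\beta+1)}$ and take model (5) with $z=\pi=0$. Compare $m=0$ with $m=\kappa h^\beta\psi_0(\cdot/h)$. For small $\kappa$, both laws are in the class, and by (6) the divergence is at most $\kappa^2/4$. Now apply (F1). ∎

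### 3.3 Consequences

#### 3.3.1 Discussion of Smoothness

Let $\beta=2$ and fix $p$. The threshold is the hyperbola $(2\alpha+1)(2\eta+1)=5$. The conditions of Ma et al. (2026) correspond to its endpoint $\alpha=2$, $\eta\downarrow0$. At the other end, every $\alpha>0$ suffices once $\eta\ge2$.

For $\eta=1$ the critical exponent is $\alpha=1/3$. At this value the rate $n^{-2/5}$ is attainable, but the oracle limit is not.

For $\alpha<1/3$ the failure does not depend on asking for uniformity. Choose $\eta$ slightly above one with $s_*<2$. For any estimator, Theorem 2(b) then gives a fixed law at which (1) fails for $h\asymp n^{-1/5}$. On each side of the cutoff, this law has continuously differentiable covariances and an infinitely differentiable $\mu_{\tilde Y}$.

Theorem 1(a) is unchanged if we also assume $\mu_Y\in\mathcal H^\beta(L)$. Indeed, (3) is derived from laws with $\mu_Y=\delta g(\cdot/h)$, and $g$ may be scaled down at will. Theorem 1(b) does change, because the estimator without covariates then has rate $n^{-\beta/(2\beta+1)}$.

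#### 3.3.2 Discussion of the Number of Covariates

For $\beta=2$, $\alpha=1$ and $\eta=2$, the oracle limit is attainable exactly when $p=o(n^{9/10})$. Only about $n^{4/5}$ observations lie inside the bandwidth.

The two thresholds meet abruptly. For $\beta=2$ and $\eta=1$, every $\alpha>1/3$ permits $n^{2/3}$ covariates, whereas $\alpha=1/3$ does not permit one.

The lower bound on the dimension uses covariances that jump at the cutoff, as Kramer and Kreiß (2023) allow. We do not claim it for the smaller class without such jumps.

#### 3.3.3 The Usual Estimator

The estimator of Calonico et al. (2019) equals $\hat\tau_h[Y]-\hat\tau_h[Z]^\top\hat\gamma$, where $\hat\gamma$ comes from the same local regression. It can fail well inside the attainable region.

Take $\beta=2$, $p=1$, $0<\alpha<1$, $h\asymp n^{-1/5}$ and the uniform kernel, so that $w(y)=4-6y$ on $[0,1]$. In model (5) choose

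$$m=0,\qquad z(x)=\kappa\max(x,0)^\alpha,\qquad\pi(x)=\kappa\max(x,0).$$

For small $\kappa$, this law is in $\mathcal P_1$ for every $\eta$, and $\tilde\gamma=\tau_Y=B_h=0$.

By partialling out, $\hat\gamma$ is a ratio of averaged residual products over $|X_i|\le h$. The denominator tends to one in probability. Since $\mu_Y=0$, the numerator is

$$\mathbb E(\pi(X_i)\mid|X_i|\le h)+O_P((nh)^{-1/2})=\kappa h/4+O_P(h^2).$$

Also, $\hat\tau_h[Y]=O_P(h^2)$ and $h^{-\alpha}\hat\tau_h[Z]\to\kappa\int_0^1(4-6y)y^\alpha dy$ in probability. The estimator therefore equals

$$-\frac{\kappa^2(1-\alpha)}{2(\alpha+1)(\alpha+2)}\,h^{1+\alpha}\,(1+o_P(1)).$$

For $\alpha=1/2$ its error has order $n^{-3/10}$, although the oracle limit is attainable whenever $\eta>3/4$.

#### 3.3.4 Unknown Exponents

For fixed $p$, one estimator has the oracle limit for all $\alpha<\beta$ and $\eta\le\bar\eta$ with $s_*>\beta$. It uses only $\beta$, $L$ and the bound $\bar\eta$.

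Run the recursion of Section 4.1 with $q$ and $d$ chosen for $\bar\eta$, up to the last $J$ with $nb_J\ge\log n$. Following Lepski (1990), let $\hat k$ be the smallest $k\le J$ such that

$$\|\hat\gamma_k-\hat\gamma_j\|\le\frac{\log n}{\sqrt{nb_j}}\qquad\text{for all }k\le j\le J.$$

Let $k_*$ be the first index with $b_{k_*}\le n^{-1/(2\eta+1)}$. For $k_*\le j\le J$, Proposition 1 bounds the conditional mean squared error of $\hat\gamma_j$ by $C/(nb_j)$, where $C$ now depends on $p$. There are $O(\log n)$ such indices. By Markov's inequality, all of them satisfy $\|\hat\gamma_j-\tilde\gamma\|\le\log n/(2\sqrt{nb_j})$ with probability tending to one. On this event, $\hat k\le k_*$ and

$$\|\hat\gamma_{\hat k}-\tilde\gamma\|\le Cn^{-\eta/(2\eta+1)}\log n=o(h^{\beta-\alpha}),$$

where the last step uses $s_*>\beta$. Lemma A.2 gives $\hat\tau_h[Z]=O_P(h^\alpha)$. Thus $\hat\tau_h[Y]-\hat\tau_h[Z]^\top\hat\gamma_{\hat k}=\hat\tau_h[\tilde Y]+o_P(h^\beta)$, and the same lemma yields (1).

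## 4 Statements Used in the Theorems

### 4.1 Estimating the Adjustment Coefficient

We need an estimator of $\tilde\gamma$ with bias $O(b^\eta+1/n)$ even when $p$ is a small multiple of $nb$. To avoid inverting a noisy $p\times p$ matrix, we run a stochastic approximation (Robbins and Monro 1951) that moves toward the cutoff. The unknown means are removed by differencing neighbors, as in Yatchew (1997).

Put $\lambda=1/(2L)$ and $\rho=1-1/(4L^2)$. Fix $q\in(0,1)$ with $q^\eta>\rho$ and an integer $d\ge\underline\eta$. Let $b_k=q^{k-1}$, and call $\{b_{k+1}<|x|\le b_k\}$ the $k$-th shell.

In each half of a shell, sort the observations by $|X_i|$ and group them into disjoint consecutive pairs, dropping the last observation if necessary. Let $x_j,x_j'$ be the running variables in pair $j$. For a variable $A$, let $D_j^A$ be the difference of its two values divided by $\sqrt2$. Let $a_j$ be the weights that give the intercept of an ordinary least squares polynomial fit of degree $d$ at the points $x_j$ of that half. Set $a_j=0$ if the fit is not unique.

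Starting from $\hat\gamma_0=0$, define

$$\hat\gamma_k=\hat\gamma_{k-1}+\lambda\sum_ja_jD_j^Z\big(D_j^Y-(D_j^Z)^\top\hat\gamma_{k-1}\big),$$

where the sum runs over both halves of shell $k$.

**Proposition 1.** *There are $c_0\in(0,1]$ and $C$ with the following property. Let $P\in\mathcal P_p$ and $p\le c_0nb_J$. On an event determined by $\mathbf X$, of probability at least $1-C/(nb_J)$, all $1\le k\le J$ satisfy*

$$\|\mathbb E(\hat\gamma_k\mid\mathbf X)-\tilde\gamma\|\le C\Big(b_k^\eta+\frac1n\Big),\qquad\mathrm{Cov}(\hat\gamma_k\mid\mathbf X)\preceq\frac C{nb_k}I .$$

*Proof.* We condition on $\mathbf X$ throughout and work on the event of Lemma A.1. Different pairs are then independent. The error $e_k=\hat\gamma_k-\tilde\gamma$ satisfies

$$e_k=(I-\lambda\hat A_k)e_{k-1}+\lambda\hat g_k,\qquad\hat A_k=\sum_ja_jD_j^Z(D_j^Z)^\top,\quad\hat g_k=\sum_ja_jD_j^ZD_j^{\tilde Y}.$$

Let $A_k$ and $g_k$ be the expectations of $\hat A_k$ and $\hat g_k$.

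*Step 1: the expected update.* With $m_j^A=\mu_A(x_j')-\mu_A(x_j)$,

$$\mathbb E\,D_j^W(D_j^W)^\top=\tfrac12\big(\sigma_W^2(x_j)+\sigma_W^2(x_j')\big)+\tfrac12m_j^W(m_j^W)^\top .$$

In each half of the shell, Lemma A.1 gives $\sum|a_j|\le C$. It also gives $\sum|a_j||x_j'-x_j|\le C/n$, since the gaps add up to at most $b_k$.

On the right half, $\sigma_W^2$ is within $Cb_k^\eta$ of its Taylor polynomial of degree $\underline\eta$ at $0+$. This polynomial is $C$-Lipschitz, and the weights reproduce its value at zero. Hence

$$\Big\|\sum_j\frac{a_j}2\big(\sigma_W^2(x_j)+\sigma_W^2(x_j')\big)-\sigma^2_{W+}\Big\|\le C\Big(b_k^\eta+\frac1n\Big).$$

The left half is treated in the same way.

Since $\beta\ge1$, we have $|m_j^{\tilde Y}|\le L|x_j'-x_j|$. Moreover, $\|m_j^Z\|\le Lb_k^{\min(\alpha,1)}$. Using $\sigma^2_{Z\tilde Y+}+\sigma^2_{Z\tilde Y-}=0$ and $1/n\le b_k$, we conclude that

$$\|g_k\|\le C(b_k^\eta+1/n),\qquad\|A_k-\Sigma\|\le Cb_k^{\min(\alpha,\eta,1)}.$$

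The spectrum of $\Sigma$ lies in $[1/L,2L]$, so $\|I-\lambda\Sigma\|\le1-1/(2L^2)$. Therefore $\|I-\lambda A_k\|\le\rho$ except for a bounded number of initial indices, at which the norm is at most $C$. The products $\Phi_{k,j}=(I-\lambda A_k)\cdots(I-\lambda A_{j+1})$ thus satisfy $\|\Phi_{k,j}\|\le C\rho^{k-j}$.

*Step 2: the bias.* The shells are disjoint, so $M_k=\lambda(\hat g_k-g_k)-\lambda(\hat A_k-A_k)e_{k-1}$ is a martingale difference sequence. Iterating the recursion gives

$$e_k=-\Phi_{k,0}\tilde\gamma+\sum_{j=1}^k\Phi_{k,j}(\lambda g_j+M_j).\tag{4}$$

As $b_j^\eta=b_k^\eta q^{-\eta(k-j)}$ and $\rho<q^\eta$, summing a geometric series yields $\|\mathbb Ee_k\|\le C(b_k^\eta+1/n)$.

*Step 3: the covariance.* Fix a unit vector $u$ and condition also on the earlier shells. Independence of the pairs, the Cauchy–Schwarz inequality and Assumption 2 show that the variance of $u^\top M_k$ is at most

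$$C(1+\|e_{k-1}\|^2)\sum_ja_j^2\le\frac{C(1+\|e_{k-1}\|^2)}{nb_k}.$$

Put $v_k=1+\max_{0\le j\le k}\mathbb E\|e_j\|^2$. The martingale terms in (4) are uncorrelated, so

$$\mathrm{Cov}(e_k)\preceq\sum_{j\le k}\frac{C\rho^{2(k-j)}v_{j-1}}{nb_j}I\preceq\frac{C_1v_{k-1}}{nb_k}I.$$

Taking traces and using Step 2 gives $1+\mathbb E\|e_k\|^2\le C_2+C_1c_0v_{k-1}$, with $C_2\ge v_0$. The constants $C_1,C_2$ do not depend on $c_0$. Choose $c_0\le1/(2C_1)$. By induction $v_k\le2C_2$, which proves the covariance bound. ∎

### 4.2 Comparison with the Oracle

We use cross-fitting, as Noack et al. (2021) do. Split the sample into halves, marked by superscripts $(1)$ and $(2)$. For $b\in(0,1]$, let $J$ be the last index with $b_J\ge b$, and set

$$\hat\tau_{h,b}=\frac12\sum_{l=1}^2\Big(\hat\tau_h^{(l)}[Y]-\hat\tau_h^{(l)}[Z]^\top\hat\gamma_J^{(3-l)}\Big).$$

**Proposition 2.** *Let $h\to0$, $nh\to\infty$, $nb\to\infty$ and $p_n\le c_0nb/3$. Along every sequence $P_n\in\mathcal P_{p_n}$, we have $B_h=O(h^\beta)$ and*

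$$\frac{\sqrt{nh}\,(\hat\tau_{h,b}-\tau_Y-B_h)}S=N_n+O_P(R_n),$$

*where $N_n\xrightarrow{d}\mathcal N(0,1)$ and*

$$R_n^2=nh^{2\alpha+1}\Big(b^{2\eta}+\frac1{nb}\Big)+b^{2\eta}+\frac{p_n}{nb}.$$

*Proof.* The $l$-th summand equals $\hat\tau_h^{(l)}[\tilde Y]-e^\top U$, with $e=\hat\gamma_J^{(3-l)}-\tilde\gamma$ and $U=\hat\tau_h^{(l)}[Z]$. Lemma A.2, applied to the two independent halves, gives the bound on $B_h$ and the term $N_n$.

Given $\mathbf X$, the vectors $e$ and $U$ are independent. Write $\bar e,\bar U$ for their conditional means and $C_e,C_U$ for their conditional covariances. Then

$$\mathbb E\big((e^\top U)^2\mid\mathbf X\big)=(\bar e^\top\bar U)^2+\bar e^\top C_U\bar e+\bar U^\top C_e\bar U+\operatorname{tr}(C_eC_U).$$

By Proposition 1 and Lemma A.2, with probability tending to one this is at most

$$C\Big[\Big(b^{2\eta}+\frac1{n^2}\Big)\Big(h^{2\alpha}+\frac1{nh}\Big)+\frac{h^{2\alpha}}{nb}+\frac{p_n}{n^2hb}\Big]\le\frac{CR_n^2}{nh},$$

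where we used $n^{-2}\le1/(nb)$. Markov's inequality finishes the proof. ∎

### 4.3 Hiding a Perturbation in the Covariates

All lower bounds use the following model. Let $X$ be uniform on $[-1,1]$, $\zeta\sim\mathcal N(0,I_p)$ and $\xi\sim\mathcal N(0,1)$, all independent. For functions $m$, $z$ and $\pi$, set

$$Z=z(X)+\zeta,\qquad Y=m(X)+\pi(X)^\top\zeta+\xi.\tag{5}$$

Then $\mu_Y=m$, $\mu_Z=z$ and

$$\sigma_W^2=\begin{pmatrix}1+\|\pi\|^2&\pi^\top\\ \pi&I\end{pmatrix},\qquad\tilde\gamma=\frac{\pi_++\pi_-}2,\qquad\mu_{\tilde Y}=m-\tilde\gamma^\top z .$$

Since $L\ge4$, Assumptions 1 and 2 hold whenever $|m|$, $\|z\|$ and $\|\pi\|$ are uniformly below a small absolute constant. For two such laws with the same $z$, the divergence between the samples is

$$\frac n4\int_{-1}^1\big((m_1-m_2)^2+\|\pi_1-\pi_2\|^2\big).\tag{6}$$

In the next proposition, $h$ is as in Definition 4 and we use the notation (2). Its proof places correlated priors on two nuisance parameters, an idea familiar from Robins et al. (2009).

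**Proposition 3.** *For each $\phi\in C_c^\infty(0,\infty)$ there is a constant $C_\phi$ with the following property. Let $\nu\in[0,1]$. Let $g$ be compactly supported, with bounded derivatives of all orders on each side of zero, and suppose that $d_0[g+\nu\phi]_\beta\le1$. Then there are priors $\Pi_n(g,\nu)$ on laws (5) such that:*

*(i) $\mu_Y=\delta g(\cdot/h)$, and the law belongs to $\mathcal P_{p_n}$ with prior probability tending to one.*

*(ii) In prior probability, $S^2\to4\mathcal C_{\mathcal S}$ and*

$$\sqrt{nh}\,(\tau_Y+B_h)\to\theta(g,\nu):=\int_0^1w(y)\big(g(y)-g(-y)+\nu\phi(y)\big)\,dy.$$

*(iii) The mixture laws $Q_n(g,\nu)$ of the sample satisfy*

$$\mathrm{KL}\big(Q_n(g,\nu),Q_n(0,0)\big)\le\frac14\int g^2+C_\phi\nu^2\Delta_n.\tag{7}$$

*Proof.* Choose $\kappa>0$ with $2\kappa[\phi]_\alpha\le1$. Put $a=\kappa h^\alpha$ and $a'=2\delta/a=(2d_0/\kappa)\epsilon_n$. Let $b=\Lambda b_*$, where the constant $\Lambda$ is so large that $4a'b^{-\eta}[\psi]_\eta\le1$. These choices do not depend on $g$ or $\nu$. For $u,v\in\mathbb R^p$ take

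$$m(x)=\delta g(x/h),\qquad z(x)=a\,\phi(x/h)\,v,\qquad\pi(x)=2a'\psi(x/b)\mathbb 1(x<0)\,u.$$

Then $\tilde\gamma=a'u$ and

$$\mu_{\tilde Y}(x)=\delta\,\big(g-2u^\top v\,\phi\big)(x/h).\tag{8}$$

The prior on $(u,v)$ depends on the dimension.

* If $p\le\epsilon_n^{-2}$, let $v=\mathbf e_1$ and $u=-\nu\mathbf e_1/2$.
* If $p>\epsilon_n^{-2}$, let the pairs $(u_j,v_j)$ be independent and centered normal, with variances $1/p$ and correlation $-\nu/2$.

In the second case, $\|u\|^2$, $\|v\|^2$ and $u^\top v$ have means $1$, $1$ and $-\nu/2$, and variances at most $2/p\le2\epsilon_n^2\to0$. In both cases, therefore, $2u^\top v\to-\nu$ in probability, and $\|u\|,\|v\|\le2$ with probability tending to one.

*Parts (i) and (ii).* When $\|u\|,\|v\|\le2$, the scaling fact gives

$$[z]_\alpha\le1,\qquad[\pi]_\eta\le1,\qquad[\|\pi\|^2]_\eta=O(a')=o(1).$$

By (8), $[\mu_{\tilde Y}]_\beta\le1+o_P(1)$. These functions and their lower order derivatives tend to zero uniformly, and so does $m$. Also, $z$ vanishes near the cutoff. This proves (i).

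Next, $\sigma^2_{\tilde Y\pm}=1+\|\pi_\pm-\tilde\gamma\|^2\to1$ and $f_X(0)=1/2$. For a uniform design,

$$\tau_Y+B_h=\int_0^1w(y)\big(\mu_{\tilde Y}(hy)-\mu_{\tilde Y}(-hy)\big)\,dy.$$

Together with (8), this proves (ii).

*Part (iii) for $p\le\epsilon_n^{-2}$.* By (6) and $nh\delta^2=1$, the divergence is at most $\frac14\int g^2+\frac14\nu^2nb\,a'^2$. Here $nb\,a'^2$ is a constant multiple of $nb_*\epsilon_n^2=\Delta_n$.

*Part (iii) for $p>\epsilon_n^{-2}$.* Condition on $\mathbf X$ and on the covariates of the units with $X_i<0$. Since $z=0$ on the left, these variables are independent of $(u,v)$ and have the same law under both mixtures. The remaining data are the outcomes and the stacked covariates of the other units. They can be written as

$$\mathbf Y=\mathbf m+Gu+\boldsymbol\xi,\qquad\mathbf Z_+=Hv+\boldsymbol\zeta_+ .$$

Here $\mathbf m=(m(X_i))_i$, and $G$ has rows $2a'\psi(X_i/b)\mathbb 1(X_i<0)Z_i^\top$. The matrix $H$ stacks the blocks $a\phi(X_i/h)I_p$, so $H^\top H=\omega I_p$ with $\omega=a^2\sum_i\phi(X_i/h)^2$.

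After integrating out $(u,v)$, these data are Gaussian with mean $(\mathbf m,0)$ and covariance

$$\Omega_\nu=\begin{pmatrix}I+GG^\top/p&-\frac\nu{2p}GH^\top\\ -\frac\nu{2p}HG^\top&I+HH^\top/p\end{pmatrix}.$$

The matrix

$$F=\frac\nu{2p}(I+GG^\top/p)^{-1/2}GH^\top(I+HH^\top/p)^{-1/2}$$

has operator norm at most $\nu/2\le1/2$. Writing $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm, the conditional divergence is

$$\tfrac12\mathbf m^\top(I+GG^\top/p)^{-1}\mathbf m-\tfrac12\log\det(I-FF^\top)\le\tfrac12\|\mathbf m\|^2+\|F\|_{\mathrm{HS}}^2 .$$

We have $\mathbb E\frac12\|\mathbf m\|^2\le\frac14\int g^2$ and $\|F\|_{\mathrm{HS}}^2\le\frac{\nu^2}{4p^2}\,\omega\|G\|_{\mathrm{HS}}^2$. No unit contributes to both $\omega$ and $G$, so independence across units gives

$$\mathbb E\big(\omega\|G\|_{\mathrm{HS}}^2\big)\le\mathbb E\omega\cdot\mathbb E\|G\|_{\mathrm{HS}}^2\le\Big(\frac{a^2nh}2\int\phi^2\Big)\big(2a'^2p\,nb\big)=4p\,nb\int\phi^2 .$$

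Thus $\mathbb E\|F\|_{\mathrm{HS}}^2\le\nu^2(nb/p)\int\phi^2=\Lambda\nu^2\Delta_n\int\phi^2$, which proves (7). ∎

### 4.4 A Fixed Unfavorable Distribution

We now superpose perturbations at widely separated scales and switch them on at random. This way of obtaining a lower bound at one distribution is known from nonparametric regression (Antos et al. 2000).

**Proposition 4.** *Put $r_n=n^{-s_*/(2s_*+1)}$. There is $c>0$ such that, for all $n$ and $p$, every estimator satisfies*

$$\sup_{P\in\mathcal P_p}P(|\hat\tau_n-\tau_Y|\ge cr_n)\ge\tfrac14.$$

*Moreover, the statement of Theorem 2(b) holds.*

*Proof.* It suffices to take $p=1$, since further covariates can be independent standard normal variables. For integers $n_1<n_2<\cdots$, put $t_k=n_k^{-1/(2\eta+1)}$ and $\ell_k=t_k^{1/(2\alpha+1)}$. Then

$$n_kt_k^{2\eta+1}=1,\qquad t_k^\eta\ell_k^\alpha=r_{n_k},\qquad n_kr_{n_k}^2\ell_k=1.\tag{9}$$

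Fix a sequence that grows so fast that

$$t_{k+1}\le t_k/4,\qquad\ell_{k+1}\le\ell_k/4,\qquad\ell_{k+1}^\alpha\le\ell_k^\alpha/2,\qquad t_k^\eta\sum_{j<k}\ell_j^{-k}\le2^{-k}.\tag{10}$$

The function $\chi(y)=\mathbb 1(y\ge0)-\psi_0(y)$ is smooth on $\mathbb R$. For $\iota\in\{0,1\}^{\mathbb N}$ and a small $\kappa>0$, let $P_\iota$ be the law (5) with

$$z(x)=\kappa\sum_j\ell_j^\alpha\chi(x/\ell_j),\qquad\pi(x)=\kappa\sum_k\iota_kt_k^\eta\psi(x/t_k),$$

$$m(x)=-\kappa^2\sum_k\iota_kt_k^\eta\sum_{j\ge k}\ell_j^\alpha\psi_0(x/\ell_j).$$

*Membership in the class.* The series for $z$ and for its first $\underline\alpha$ derivatives converge uniformly and are $O(\kappa)$. In particular, $z$ is continuous at zero. The derivative of the $j$-th term is supported in $[\ell_j/2,\ell_j]$, and these intervals are disjoint. Hence

$$|z^{(\underline\alpha+1)}(x)|\le C\kappa x^{\alpha-\underline\alpha-1}\qquad\text{for }x>0.$$

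Integrating and using $0<\alpha-\underline\alpha\le1$ gives $z\in\mathcal H^\alpha(C\kappa)$. The same argument gives $\pi\in\mathcal H^\eta(C\kappa)$, and so $\pi^2\in\mathcal H^\eta(C\kappa^2)$.

Since $\tilde\gamma=\kappa\sum_k\iota_kt_k^\eta$, we obtain

$$\mu_{\tilde Y}(x)=-\kappa^2\sum_k\iota_kt_k^\eta\Big(\mathbb 1(x\ge0)\sum_{j\ge k}\ell_j^\alpha+\sum_{j<k}\ell_j^\alpha\chi(x/\ell_j)\Big).$$

The first part is $\tau_Y\mathbb 1(x\ge0)$. By the last condition in (10), the second part may be differentiated term by term any number of times, and each derivative is $O(\kappa^2)$ uniformly in $\iota$. For small $\kappa$, every $P_\iota$ thus lies in $\mathcal P_1$ and has the properties listed in Theorem 2(b).

*Testing one digit.* Changing $\iota_k$ moves $\tau_Y$ by at least $\kappa^2r_{n_k}$. It changes $m$ only on $[0,\ell_k]$, by at most $2\kappa^2r_{n_k}$. It changes $\pi$ only on $[-t_k,t_k]$, by at most $\kappa t_k^\eta$. By (6) and (9), the divergence at sample size $n_k$ is at most $\kappa^4+\kappa^2/2\le1/2$.

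Let $f_k(\iota)=P_\iota(|\hat\tau_{n_k}-\tau_Y|\ge\kappa^2r_{n_k}/2)$, and draw the digits of $\iota$ as independent fair coins. By (F1), $\mathbb Ef_k\ge1/4$ for every $k$. The reverse Fatou lemma gives $\mathbb E\limsup_kf_k\ge1/4$. Hence some $\iota$ has $\limsup_kf_k(\iota)\ge1/4$, which is Theorem 2(b).

For the first assertion, set $n_1=n$ and keep only the terms with $j=k=1$. Then $\mu_{\tilde Y}$ is piecewise constant, and all the norm bounds hold uniformly in $n$. Apply (F1) to $\iota_1=0$ and $\iota_1=1$. ∎

## Appendix A: Local Polynomial Weights

**Lemma A.1.** *Under Assumption 1, there is an event determined by $\mathbf X$, of probability at least $1-C/(nb_J)$, on which the following holds in both halves of every shell $k\le J$. There are at most $Cnb_k$ pairs, $|a_j|\le C/(nb_k)$, and $\sum_ja_jQ(x_j)=Q(0)$ for all polynomials $Q$ of degree at most $d$.*

*Proof.* We may assume that $nb_J$ exceeds a large constant, as otherwise the probability bound is trivial. Cut each half-shell into $2d+1$ intervals of equal length. The number of observations in an interval is binomial, with mean between $cnb_k$ and $Cnb_k$. By Chebyshev's inequality, all these counts are within a factor two of their means, except with probability $\sum_{k\le J}C/(nb_k)\le C/(nb_J)$.

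On this event, each interval contains at least $cnb_k$ of the points $x_j$. Let $V_d(y)=(1,y,\dots,y^d)^\top$, and pick one point from each of the $d+1$ odd-numbered intervals. After division by $b_k$, these points lie in $[-1,1]$ and are at least $c$ apart. By Lagrange interpolation, their matrices $V_d(x_j/b_k)V_d(x_j/b_k)^\top$ add up to at least $cI$.

There are $cnb_k$ disjoint selections of this kind, so the full Gram matrix $G$ satisfies $G\succeq cnb_kI$. The claims follow from $a_j=\mathbf e_1^\top G^{-1}V_d(x_j/b_k)$. ∎

**Lemma A.2.** *Let $h\to0$, $nh\to\infty$ and $P_n\in\mathcal P_{p_n}$. Then $B_h=O(h^\beta)$, and $\hat\tau_h[\tilde Y]$ satisfies (1). With probability tending to one,*

$$\|\mathbb E(\hat\tau_h[Z]\mid\mathbf X)\|\le Ch^\alpha,\qquad\mathrm{Cov}(\hat\tau_h[Z]\mid\mathbf X)\preceq\frac C{nh}I .$$

*Proof.* Consider the right side, and put $K_i=h^{-1}K(X_i/h)\mathbb 1(X_i\ge0)$ and $V_i=V(X_i/h)$. We have $\mathbb EK_iV_iV_i^\top=f_X(0)\Gamma+O(h)$, where $\Gamma$ is positive definite. The sample mean differs from this expectation by $O_P((nh)^{-1/2})$. The left side is symmetric.

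With probability tending to one, the weights defining $\hat\tau_h$ therefore have absolute sum at most $C$ and squared sum at most $C/(nh)$. They vanish outside $[-h,h]$ and reproduce the jump of every piecewise polynomial of degree $\underline\beta\ge\underline\alpha$. Taylor's theorem, covariate balance and Assumption 2 give the two bounds for $\hat\tau_h[Z]$.

Let $\vartheta$ be the population coefficient vector of $\tilde Y_i$ on $V_i$ on the right side. It differs by $O(h^\beta)$ from the rescaled Taylor coefficients of $\mu_{\tilde Y}$ at $0+$. Since $\mu_{\tilde Y+}-\mu_{\tilde Y-}=\tau_Y$ by balance, this gives $B_h=O(h^\beta)$.

The residual $\varrho_i=\tilde Y_i-V_i^\top\vartheta$ satisfies $\mathbb EK_iV_i\varrho_i=0$. Uniformly on $[0,h]$, it has conditional second moment $\sigma^2_{\tilde Y+}+o(1)$ and bounded conditional fourth moment. The sample intercept minus the population intercept, multiplied by $\sqrt{nh}$, thus equals

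$$\frac1{f_X(0)\sqrt{nh}}\sum_{i=1}^nw(X_i/h)\mathbb 1(X_i\ge0)\varrho_i+o_P(1).$$

The summands for the two sides are centered and have disjoint supports. Hence the difference of the two sums has variance $S^2+o(1)$. Its fourth-moment Lyapunov ratio is $O(1/(nh))$, and (1) follows. ∎
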